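# Joint Growing and Constrained Pruning of Decision Trees: A Logarithmic Competitive Ratio in the Node-Expansion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a decision tree must be grown in order to prune it optimally under side-constraints. In our model an algorithm learns about the tree only by expanding nodes, and every node with a nonzero penalty can be split. We allow a budget of $k$ splits, any number of nonnegative leaf penalties, and any objective and upper-bound constraints that are monotone in these penalties and in the tree size, with ties resolved toward smaller trees. We give a deterministic procedure that returns an exact optimum after at most $4(1+\ln k)(2n^*+1)$ expansions. Here $n^*$ is the fewest expansions that can prove, on the same instance, that no better tree exists. For a single penalty, the procedure runs in time polynomial in $k$ and the number of nodes grown, at a further factor of three in expansions. When the number of side-constraints is unrestricted, no deterministic algorithm avoids the factor $\log k$. The guarantee extends, with explicit additional factors, to several candidate splits per node and to unequal split costs.

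*Key words:* decision trees; constrained pruning; branch-and-bound; competitive analysis

## 1. Introduction and Motivation

A decision tree is customarily grown to a large size and then pruned (Breiman et al. 1984). The second step is well understood. Li et al. (2001) find the best pruned tree of every size by dynamic programming. Sherali et al. (2009) give a totally unimodular 0–1 model that accommodates multiple objectives and side-constraints, and solve the leaf-constrained case in strongly polynomial time. Harviainen et al. (2025) classify the complexity of further pruning operations. All these methods start from the fully grown tree. Yet growing can be the expensive step: in the case study of Sherali et al. it took about 34 minutes, against under five for each pruning run.

Rastogi and Shim (1998) therefore interleave the two steps. Their PUBLIC method uses lower bounds on description length to avoid expanding nodes that would later be pruned. Garofalakis et al. (2003) carry this idea over to a size or accuracy constraint. Sherali et al. name joint growing and pruning under general side-constraints as an open direction. We know of no method for that problem with a guarantee that it grows little more than is necessary.

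The difficulty lies in choosing the next node. A constraint couples distant subtrees, so a seemingly attractive tree can be ruled out in many places, at very different and initially unknown costs. Section 4 gives an instance, with only a leaf limit, on which $2k-1$ expansions suffice. Breadth-first growth with bounding makes $2^{\Omega(k)}$ expansions there, and repeatedly expanding all open nodes of the best-bound tree makes $\Omega(k^2/\log k)$.

We compare an algorithm with the shortest proof of optimality for the instance at hand, in the spirit of Fagin et al. (2003). A classical guarantee of this type is the optimality of A* for path search (Dechter and Pearl 1985). When solutions are trees, one might expect much less, since competitive ratios for evaluating AND/OR formulas can be linear in the size of a witness (Charikar et al. 2002). Binev and DeVore (2004) need only linearly many expansions for subadditive errors, but lose constant factors in both size and error. Exact solvers such as MurTree (Demirović et al. 2022) rely on caching and on bounds derived from the raw data, which lie outside our model.

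The main contribution of this paper is that, provided every impure node can be split, exact optimization under monotone side-constraints needs only $O(\log k)$ times as many expansions as the shortest proof. With unrestricted side-constraints, this order is optimal for deterministic algorithms. The key observation is that an expansion lengthens a candidate tree by a bounded amount. Every proof must therefore have substantial weight below the open nodes of every surviving candidate. We can compute an allocation of effort with this same property without knowing the proof.

Several ingredients are borrowed. Cicalese and Laber (2011) pay for queries gradually, at rates set by an auxiliary optimization problem. Our auxiliary problem resembles the path-lengthening problem of Fulkerson and Harding (1977), and we solve it by reweighting as in Clarkson (1995). Our lower bound uses a halving adversary of the kind familiar from online set cover (Alon et al. 2009).

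Section 2 develops the procedure and its guarantee. Section 3 describes the problems covered and gives the lower bounds. Section 4 presents the example, and §5 concludes.

## 2. Joint Growing and Pruning Strategy

Let $T$ be the finite hierarchy of all nodes that the splitting rule could generate. Each node $h$ has a *penalty vector* $f(h)\in\mathbb R_+^p$. It is *pure* if $f(h)=0$ and *impure* otherwise. Pure nodes are never split, and the root is impure. An impure node also has an integer *effort* $w(h)\ge1$, spent in expanding it, and a *cost vector* $a(h)\in\mathbb R^q$, charged to any tree that splits it. For a node set $X$, we write $w(X)=\sum_{h\in X}w(h)$, and likewise for other functions. Let $T_h$ consist of $h$ and all its descendants.

A *decision tree* $S$ is formed by starting at the root and, at each node reached, either stopping or applying one of that node's candidate splits. Define

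- $I(S)$ = the set of nodes that $S$ splits;
- $F(S)$ = the sum of $f(h)$ over the leaves of $S$;
- $W(S)=a(I(S))$.

We consider the problem

$$\text{JP:}\qquad \text{Minimize }\ \Phi(S)\equiv\Phi\big(F(S),W(S)\big). \tag{1}$$

The function $\Phi$ maps $\mathbb R_+^p\times\mathbb R_+^q$ to a totally ordered set whose largest element, $\infty$, denotes infeasibility. Let OPT be the optimal value. For positive integers $b$, $\Lambda$, and $k$, we assume the following.

**(A1)** Every impure node has at least one and at most $b$ candidate splits, each with its own two children.

**(A2)** $w(h)\le a_i(h)\le\Lambda w(h)$ for every impure $h$ and every $i$.

**(A3)** $\Phi$ is nondecreasing, and equals $\infty$ when $W_1>k$. If $\Phi(F,W)<\infty$ and $W'<W$ in every coordinate, then $\Phi(F,W')<\Phi(F,W)$.

The last condition holds once ties are resolved in favor of smaller $W_1$. The *unit case* has $q=\Lambda=1$ and $w\equiv a\equiv1$, so that effort counts expansions and $W(S)+1$ counts leaves. When $b=1$, the decision trees are exactly the prunings of the one tree that the splitting rule would grow.

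An algorithm initially knows $\Phi$, $k$, and the data of the root. *Expanding* a revealed impure node reveals its candidate splits and the values $f,w,a$ of their children. The algorithm has no other access to $T$. It must return an optimal tree whose split nodes it has expanded, or report infeasibility. It is *correct* if it does so on every instance.

Call a set $A$ of impure nodes *closed* if it contains the ancestors of its members. Its *frontier* $\partial A$ consists of the impure nodes that are revealed but unexpanded once $A$ has been expanded. Put $A^+=A\cup\partial A$.

**Definition 1.** For closed $A$, let $T[A]$ be the instance that agrees with $T$ on everything revealed, and in which each frontier node has one split, into two pure children. An *$A$-tree* is a decision tree $S$ of $T[A]$, evaluated in that instance. Its *tips* are $\tau(S)=I(S)\cap\partial A$. Let $\mathrm{LB}(A)$ be the least value of an $A$-tree. A closed set $C$ is a *certificate* if $\mathrm{LB}(C)=\mathrm{OPT}$, and $n^*$ is the least size of a certificate.

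Suppose that $B\subseteq A$ are closed and $S$ is an $A$-tree. Its *truncation* $S|B$ is the $B$-tree that follows $S$ on $B$ and splits those nodes of $\partial B$ that $S$ splits. Every impure leaf of $S|B$ is a leaf of $S$, so

$$F(S|B)\le F(S),\qquad I(S|B)=I(S)\cap B^+. \tag{2}$$

**Proposition 1.** *If $B\subseteq A$ are closed, then $\mathrm{LB}(B)\le\mathrm{LB}(A)\le\mathrm{OPT}$. The set expanded by any correct algorithm is a certificate.*

*Proof.* The first inequality follows from (2). The second follows from the first, because LB equals OPT on the set of all impure nodes. Suppose that an algorithm expands $C$ and stops with an answer of value $\mathrm{OPT}>\mathrm{LB}(C)$. On $T[C]$ it sees the same data and gives the same answer, which is then wrong. □

Call the penalties *subadditive* if no split increases their sum. The instance $T[C]$ inherits this property from $T$. Hence Proposition 1 also applies to algorithms that are correct only for subadditive penalties.

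We next describe how effort is allocated. Let $\mathbf 1$ denote the vector of $q$ ones.

**Definition 2.** A *plan* for $A$ is a vector $z\ge0$ indexed by $\partial A$. Its *size* is $z(\partial A)$, and its *value* is

$$V_A(z)=\min_{A\text{-trees }S}\ \Phi\Big(F(S),\ a\big(I(S)\cap A\big)+z\big(\tau(S)\big)\mathbf 1\Big). \tag{3}$$

Thus a plan supposes that removing the penalty of a frontier node $u$ will cost $z_u$. Its value can be computed from revealed data alone. The next result shows that any closed set, even one unrelated to the nodes expanded so far, yields a good plan.

**Proposition 2.** *For any closed sets $A$ and $C$, there is an integer plan $z$ for $A$ of size at most $\Lambda w(C^+)$ with $V_A(z)\ge\mathrm{LB}(C)$.*

*Proof.* Set $z_u=\Lambda w(C^+\cap T_u)$ for $u\in\partial A$. The sets $T_u$ are disjoint, which gives the size bound.

Given an $A$-tree $S$, construct a $C$-tree $S'$ from the root down. Any impure node $h$ that is reached belongs to $C^+$.

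- If $h\in A^+$, split it exactly when $S$ does, using the same candidate as $S$ if $h\in A\cap C$. Such an $h$ is a node of $S$, because its proper ancestors lie in $A\cap C$ and were split as in $S$.
- If $h\notin A^+$, then it lies below a tip of $S$. Split it.

Where no candidate has been prescribed, use any that is available in $T[C]$.

Every impure leaf of $S'$ is a leaf of $S$, so $F(S')\le F(S)$. Moreover,

$$I(S')\subseteq\big(I(S)\cap A\big)\cup\bigcup_{u\in\tau(S)}(C^+\cap T_u).$$

By (A2), $W(S')\le a(I(S)\cap A)+z(\tau(S))\mathbf 1$. The term for $S$ in (3) is therefore at least $\Phi(S')\ge\mathrm{LB}(C)$. □

A good plan must in turn account for the entire unexpanded part of every competitive tree, including the part that has not yet been revealed.

**Proposition 3.** *Let $B\subseteq A$ be closed, and let $z$ be a plan for $B$. If $S$ is an $A$-tree with $\Phi(S)<\infty$ and $\Phi(S)\le V_B(z)$, then*

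$$z\big(I(S)\cap\partial B\big)\ \ge\ w\big(I(S)\setminus B\big). \tag{4}$$

*Proof.* If (4) fails, then (A2) gives

$$a\big(I(S)\cap B\big)+z\big(I(S)\cap\partial B\big)\mathbf 1<W(S)$$

in every coordinate. By (2) and (A3), the term for $S|B$ in $V_B(z)$ is then smaller than $\Phi(S)$, a contradiction. □

The procedure below uses a best plan as a vector of payment rates. Each node has a *credit* $x_h$, initially zero, and is expanded when its effort has been paid in full. Put $L=1+\ln k$.

**Procedure JGP (joint growing and pruning).**

*Step 0.* Set $A=\varnothing$, $c=1$, and $t=0$.

*Step 1.* Find an $A$-tree $S$ of value $\mathrm{LB}(A)$. If this value is $\infty$, report infeasibility and stop. Otherwise, if $S$ has no tips, return $S$ and stop.

*Step 2.* Find an integer plan $z$ of size at most $c$ that maximizes $V_A(z)$.

*Step 3.* Advance the clock $t$, raising $x_u$ at rate $z_u$ for each $u\in\partial A$, until some $x_u$ reaches $w(u)$ or $t$ reaches $L$. Expand every frontier node with $x_u=w(u)$ and add it to $A$. If $t=L$, double $c$ and reset $t=0$. Return to Step 1.

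We call the period spent with one value of $c$ a *stage*. The following is our main result.

**Proposition 4.** *Under* (A1)–(A3), *Procedure* JGP *is correct, and for every certificate $C$ its total effort is at most*

$$4\Lambda(1+\ln k)\,w(C^+). \tag{5}$$

*In the unit case it therefore makes at most $4(1+\ln k)(2bn^*+1)$ expansions, whereas every correct algorithm makes at least $n^*$. More generally, for any closed set $C$, it attains $\mathrm{LB}(A)\ge\mathrm{LB}(C)$ within the effort* (5).

*Proof.* An $A$-tree without tips is a decision tree of $T$. By Proposition 1, any answer given in Step 1 is thus correct, and $\mathrm{LB}(A)=\mathrm{OPT}$ at that point.

Fix a closed set $C$, and consider the first stage with $c\ge\Lambda w(C^+)$. A stage with parameter $c'$ issues at most $c'L$ credit, and every expansion is fully paid for. The effort through the end of the chosen stage is therefore less than $2cL<4\Lambda Lw(C^+)$.

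Suppose that this stage is completed, and let $A$ be the set expanded at its end. We claim that

$$\text{every $A$-tree $S$ with $\Phi(S)<\infty$ and $\Phi(S)\le\mathrm{LB}(C)$ has no tips.} \tag{6}$$

Assume that such a tree $S$ has a tip. Let $A_t\subseteq A$ be the expanded set at clock time $t$ of this stage, and define

$$\rho(t)=\sum_{h\in I(S)}\big(w(h)-x_h(t)\big).$$

Unrevealed nodes have credit zero, and expanded nodes retain their full credit. By (A2) and (A3), $\rho(0)\le W_1(S)\le k$.

By Proposition 2, the plan $z$ in use at time $t$ has value at least $\mathrm{LB}(C)$. Proposition 3 with $B=A_t$ now shows that, except at finitely many times,

$$-\rho'(t)=z\big(I(S)\cap\partial A_t\big)\ \ge\ w\big(I(S)\setminus A_t\big)\ \ge\ \max\{\rho(t),1\}.$$

The last inequality holds because only unexpanded nodes contribute to $\rho$, and the tip of $S$ is unexpanded throughout. As $\rho$ is continuous, we obtain $\rho(\ln k)\le1$ and $\rho(L)\le0$. Every node of $I(S)$ was therefore paid for and expanded, a contradiction. This proves (6).

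A tree without tips has value at least $\mathrm{OPT}\ge\mathrm{LB}(C)$, so (6) gives $\mathrm{LB}(A)\ge\mathrm{LB}(C)$. If $C$ is a certificate, the next tree found in Step 1 has value $\mathrm{LB}(C)$. By (6), either this value is $\infty$ or the tree has no tips, and the procedure stops. Finally, $|C^+|\le2b|C|+1$. □

Proposition 4 bounds the growing effort only. Steps 1 and 2 are finite computations, but Step 1 already contains the NP-hard constrained pruning problem. For a single penalty, which includes the leaf-constrained problem, both steps can be made efficient.

**Proposition 5.** *Consider the unit case with $p=1$, and suppose that values of $\Phi$ can be compared in constant time. Procedure* JGP *can be implemented with at most $12(1+\ln k)(2bn^*+1)$ expansions and a number of arithmetic operations polynomial in $k$ and the number of nodes revealed.*

*Proof.* Let $z^*$ be an optimal plan in Step 2, and put $n=|\partial A|$. It suffices to find a possibly fractional plan of size at most $3c$ and value at least $V_A(z^*)$. The proof of Proposition 4 then applies with the credit tripled.

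Suppose first that the entries of $z$ are multiples of $1/n$. After scaling by $n$, the second argument of $\Phi$ in (3) is an integer, and only values up to $nk$ are feasible. For each node and each such integer, compute the least attainable penalty from the bottom up. At an expanded node, this means minimizing over stopping and over all candidate splits and divisions of the integer between the two children. We obtain $V_A(z)$ and a minimizing tree with $O(n^2k^2)$ operations per revealed node. Step 1 is the same computation with $z\equiv1$ and no scaling.

Now start from $y_u=1$ for all $u\in\partial A$, and repeat the following $\lfloor6c\ln n\rfloor+1$ times. Set

$$z_u=\frac1n\left\lceil\frac{2cn\,y_u}{y(\partial A)}\right\rceil,$$

find a minimizing tree $S$ in (3), and double $y_u$ for each $u\in\tau(S)$. Every one of these plans has size at most $2c+1\le3c$. Return one of largest value.

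Suppose that they all have value below $V_A(z^*)$. In each iteration, monotonicity of $\Phi$ then gives $z(\tau)<z^*(\tau)$, where $\tau=\tau(S)$. Hence $z^*(\tau)\ge1$ and $y(\tau)/y(\partial A)<z^*(\tau)/(2c)$. Consider

$$\Psi=\frac1c\sum_u z_u^*\ln y_u-\ln y(\partial A).$$

Initially $\Psi=-\ln n$. We always have $\Psi\le0$, since $z^*(\partial A)\le c$ and $1\le y_u\le y(\partial A)$. But each iteration raises $\Psi$ by at least $(\ln2-\tfrac12)z^*(\tau)/c>1/(6c)$, a contradiction.

The final expanded set $C$ is a certificate, so Step 2 is only ever run with $c<2|C^+|$. Each pass through Step 3 expands a node or ends a stage. The total number of operations is therefore polynomial. □

## 3. Objective Functions and Side-Constraints

### 3.1. Problems Covered

Assumption (A1) holds for misclassification counts, squared error, and the usual impurity measures, provided that the splitting rule can continue until the responses in a node agree. It also holds when these errors are recorded separately for each class or subpopulation. Subadditivity is not required. Proposition 4 thus covers the following problems.

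*Leaf and error limits.* In the unit case, a limit of $E_{\max}$ leaves corresponds to $k=E_{\max}-1$. We may add any number of constraints $F_i(S)\le\beta_i$, such as limits on the error within each subpopulation. The factor in (5) does not depend on their number.

*Multiple objectives.* We may minimize the number of leaves, a cost-complexity measure, a nonnegative weighted sum or maximum of penalties, or a preemptive ordering of these.

*Expected depth.* Let $D_h$ be the set of observations at node $h$, and take $q=1$ and $w(h)=a(h)=|D_h|$. Then $W(S)$ is the sum of the depths of all observations, and effort counts the observations scanned during growth. Since $w(C^+)\le(b+1)w(C)$ for nonempty $C$, this effort is within a factor $4(b+1)(1+\ln k)$ of that of any correct algorithm that expands the root.

*Several budgets.* Any number of additive split costs, such as encoding lengths, may be limited at once if they satisfy (A2).

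**Remark 1.** Lower limits on the number of leaves and constraints with negative coefficients are not covered. A depth limit or a minimum node size can violate (A1). The procedure remains correct if each unsplittable impure node is replaced by a chain of $k+1$ dummy nodes that retain its penalty. The certificate in (5) is then charged for the dummy nodes that it contains.

### 3.2. Limits of the Guarantee

The logarithm in Proposition 4 is needed even for ordinary pruning with linear side-constraints.

**Proposition 6.** *For arbitrarily large $k$, there is a unit-case problem with $b=1$, subadditive integer penalties, a linear objective, and linear side-constraints $F_i(S)\le\beta_i$, for which every correct deterministic algorithm makes at least $\frac{n^*}{14}\log_4(k/3)$ expansions on some instance with $n^*\ge1$.*

*Proof.* See the appendix. □

The hard instances are infeasible, so an algorithm that happens to try a smallest certificate first can stop after $n^*$ expansions. Hence the optimal deterministic competitive ratio for the unit case with $b=1$ is $\Theta(\log k)$. The construction uses a very large number of side-constraints and does not apply to a leaf limit alone.

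The remaining parameters and assumption (A1) also matter.

**Proposition 7.** *For deterministic algorithms, even with one subadditive penalty:*

*(i) in the unit case with $k=3b-1$, the competitive ratio is at least $b/3$;*

*(ii) with $b=1$ and $w\equiv1$, the ratio is $\Omega(k/\log k)$ for infinitely many $k$, either if $\Lambda=k+1$ or if impure nodes may be unsplittable.*

*Proof.* In both parts, require $F(S)=0$ and $W(S)\le k$.

(i) Take a binary tree of $b-1$ single-split nodes leading to $b$ *choice nodes* of penalty one. Penalties add up toward the root. Each choice node has $b$ candidate splits, each with one pure child and one child of penalty one. The latter is *good* if one further split removes its penalty, and *bad* if two are needed. The instance is feasible exactly when every choice node has a good child.

The adversary declares each expanded child bad, except for the last one examined at each choice node. The very last of all $b^2$ children is declared bad as well. Feasibility remains undecided until all $b^2$ have been expanded. A certificate consists of the top $b-1$ nodes, the $b$ choice nodes, and the $b$ impure children of the failing choice node.

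(ii) Let $k=2^{j+1}-1$ with $j\ge1$, and let the impure nodes form a complete binary tree of depth $j$, with penalties halving at each level. All split costs are one, except that one node at depth $j$ may have cost $k+1$ or be visibly unsplittable. The instance is feasible exactly when no such node exists. If one exists, expanding its $j$ ancestors proves infeasibility. The adversary places it below the last node expanded at depth $j-1$, forcing at least $(k+1)/4$ expansions. □

## 4. Illustrative Example

Consider the unit case with $b=p=1$ and large $k$. We minimize $F$, and then $W$, subject to $W\le k$. The root has penalty 7, with children $u_1$ and $g$ of penalties 4 and 3. Node $g$ has children $v_1$ and $y$ of penalties 2 and 1. The three branches are as follows.

- The nodes $u_1,\dots,u_k$ form a chain of penalty 4. Each split sheds a pure child, and the split of $u_k$ gives two pure children.
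- The nodes $v_1,\dots,v_{k-2}$ form a similar chain of penalty 2.
- Below $y$, the penalty divides equally between the two children for $k$ levels. One further split then removes it.

Only the $v$-chain offers an improvement within the budget, so the optimum has penalty 5 and uses $k$ splits. The root, $g$, the nodes $u_1,\dots,u_{k-1}$, and the $v$-chain form a certificate of size $2k-1$. Procedure JGP therefore makes $O(k\log k)$ expansions.

*Breadth-first growth with bounding.* Suppose that a node is discarded only when no $A$-tree that splits it can beat the incumbent, even if the optimum is supplied in advance. While depth $j$ is being processed, any frontier node at that depth can be split together with the frontier node of the $u$-chain using at most $2j+2$ splits. The resulting penalty is at most 3. Nothing is discarded while $2j+2\le k$, so $2^{\Omega(k)}$ nodes below $y$ are expanded.

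*Best-bound growth.* Suppose that each round expands all tips of a minimizing $A$-tree. We show that the first $k/4$ rounds make $\Omega(k^2/\log k)$ expansions. We may assume that they make fewer than $k^2$, and we ignore the first two rounds.

The frontier in $T_y$ has total penalty one, so it contains a *heavy* node, of penalty at least $k^{-2}$. A heavy node can be made a tip with at most $s=2\log_2k+3$ additional splits. At most $s$ rounds expand all heavy nodes, since each such round raises the least frontier depth in $T_y$.

In any other round, the minimizing tree omits a heavy node, so it uses more than $k-s$ splits. At most $k/2+4$ of these lie outside $T_y$. Its tips more than $3\log_2k$ levels below $y$ have total penalty less than $k^{-2}$. It thus has fewer than $s$ splits that deep, for otherwise exchanging them for the heavy node would improve it. Each of its remaining $\Omega(k)$ splits in $T_y$ is a tip or has a tip below it, by the tie-breaking rule. One tip accounts for $O(\log k)$ of them. The round therefore makes $\Omega(k/\log k)$ expansions, as required.

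## 5. Summary and Conclusions

In the node-expansion model with splittable impure nodes, a tree can be pruned optimally under a budget of $k$ splits and arbitrary monotone side-constraints after growing $O(\log k)$ times as much as any correct algorithm must grow on that instance. For a single penalty this can be done in polynomial time. With unrestricted side-constraints, the logarithmic factor is optimal for deterministic algorithms.

We do not know whether a constant ratio is attainable for a leaf limit alone, or by randomized algorithms in general. It would also be useful to extend the comparison to algorithms that cache repeated subproblems or derive bounds from the raw data, and to test the procedure computationally.

## Appendix. Proof of Proposition 6

**The problem.** Fix an integer $R\ge1$. For $r=0,\dots,R$, put

$$m_r=2\cdot4^{R-r},\qquad \ell_r=2^r,\qquad d_r=m_r\ell_r=2^{-r}d,\qquad\text{where } d=2\cdot4^R.$$

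Let $D=\sum_{r=0}^R d_r<2d$ and $k=4d-1+D$. Then $k<3\cdot4^{R+1}$.

A binary *top tree* with $4d-1$ nodes leads to $4d$ chains. Chain $i$ has nodes $(i,1),\dots,(i,k+1)$. Each has the next chain node and a pure node as children, except the last, which has two pure children.

We define penalties through *tokens*, each of which has a target node. For a set $Y$ of tokens, let $f_Y(h)$ count those whose targets lie in $T_h$. This penalty is subadditive. A decision tree *clears* a token if it splits the target, so $F_Y(S)$ counts the uncleared tokens of $Y$.

Place one token at the end of each chain and use their penalty as the objective, with ties resolved by size. This makes all top and chain nodes impure. Place another token at each top node and constrain the penalty of these tokens to be zero. A feasible tree then splits the whole top tree and at most $D$ chain nodes.

A *pattern* is a sequence $(B_0,\dots,B_R)$ of disjoint sets of chains with $|B_r|=m_r$, where $B_0$ is one of four fixed sets that partition the chains. Each pattern has its own token on every chain $i\in B_r$, for every $r$. That token is either *short*, with target $(i,\ell_r)$, or *long*, with target $(i,k+1)$.

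We require that all tokens of at least one pattern be cleared. Equivalently, we impose $F_Y(S)\le|Y|-1$ for every set $Y$ consisting of one token from each pattern. An instance is feasible exactly when some pattern has only short tokens.

Say that chain $i$ is *$r$-probed* once $(i,\ell_r)$ has been expanded. Until then, nothing revealed depends on whether a pattern's token on $i\in B_r$ is short or long.

**The adversary.** The adversary maintains *blocks*. A block of rank $r$ is a set of $m_r$ chains and is open, retired, or marked. Initially the four fixed sets are open blocks of rank zero.

When half the chains of an open rank-$r$ block have been $r$-probed, the block is retired. Its other half is its *reserve*. If $r<R$, the reserve is divided into two open blocks of rank $r+1$. None of their chains is yet $(r+1)$-probed, because none is $r$-probed.

The *current rank* is the least rank with no marked block. When a retirement leaves just one open block of the current rank $r$, that block is marked, and the adversary selects in it a chain $s_r$ that is not $r$-probed. If $r<R$, all blocks of rank $r+1$ now exist, and the two just created are open. Thus, until rank $R$ is marked, the current rank always has at least two open blocks.

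The token of a pattern $(B_0,\dots,B_R)$ on chain $i\in B_r$ is declared long in two cases:

1. $B_r$ is a retired rank-$r$ block and $i$ is in its reserve.
2. $B_r$ is the marked rank-$r$ block, $i=s_r$, and either $r=R$ or $B_{r+1}$ is not a block of rank $r+1$.

All other tokens are short. Each declaration is made before chain $i$ is $r$-probed, so the adversary's answers are consistent.

**A small certificate.** Suppose that all ranks have been marked. Let $C$ consist of

- the top tree;
- for each $r$, the first $\ell_r$ nodes of every chain in the marked rank-$r$ block;
- for each $r$, the first $2d_r$ nodes of chain $s_r$;
- the first $2d_R$ nodes of the single reserve chain of each retired rank-$R$ block.

Call the pieces in the last two items *segments*. By downward induction on $r$, every rank-$r$ block contains segments of total length $2d_r$, and these lie in its reserve if it is retired. Hence

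$$|C|\le4d+2d+4\cdot2d=14d.$$

A feasible $C$-tree must, for some pattern $(B_0,\dots,B_R)$, split every node of $C$ on the paths to that pattern's targets. Choose the largest $r$ such that $B_0,\dots,B_{r-1}$ are the marked blocks of their ranks and $B_r$ is a block of rank $r$. The value $r=0$ always qualifies.

If $B_r$ is retired, the pattern's tokens on its reserve are long. If $B_r$ is marked, the token on $s_r$ is long, by the maximality of $r$. Either way, the tree splits at least $2d_r$ nodes on the chains of $B_r$. It also splits at least $d_j$ nodes on the chains of $B_j$ for each $j<r$. The total is at least

$$\sum_{j<r}d_j+2d_r=2d>D,$$

which is impossible. Thus $\mathrm{LB}(C)=\infty$, the instance is infeasible, and $n^*\le14d$. Also $n^*\ge1$, since splitting the root gives a feasible $\varnothing$-tree.

**The algorithm cannot stop early.** Suppose that the current rank is $r\le R$, and let $B$ and $B'$ be two open blocks of that rank. Form a pattern from the marked blocks of lower rank, followed by $B$, followed by disjoint subsets of $B'$ of the required sizes. This is possible because marked blocks contain no later blocks and $\sum_{j>r}m_j<m_r$.

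No token of this pattern has been declared long. Making no further declarations gives a feasible instance consistent with all answers. Continuing the adversary's rules while all remaining nodes are expanded gives an infeasible one. A correct algorithm therefore cannot stop until all ranks are marked.

**The number of expansions.** The number $N_r$ of rank-$r$ blocks satisfies $N_0=4$ and $N_{r+1}=2(N_r-1)$, so $N_r=2^{r+1}+2$. All but one of them are retired. The non-reserve half of a retired rank-$r$ block contains at least $m_r\ell_r/2=d_r/2$ expanded nodes. These halves are pairwise disjoint, because later blocks lie in reserves. The algorithm therefore makes at least

$$\sum_{r=0}^R2^{r+1}\,\frac{d_r}{2}=(R+1)d\ \ge\ \frac{n^*}{14}\log_4(k/3)$$

expansions. □
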